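# UNIFORM POSTERIOR CONTRACTION AND BORROWING OF STRENGTH IN NESTED DIRICHLET PROCESS MIXTURES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A collection of regression curves can be estimated by placing a nested Dirichlet process mixture of Gaussians on the joint densities of predictors and outcomes. Rodríguez, Dunson and Gelfand stated that this prior is weakly consistent for a fixed number of curves generated by compactly supported Gaussian mixtures. We give finite-sample bounds on the largest Hellinger error over all $J$ curves. We assume fixed hyperparameters, a baseline measure with full support, and a common Gaussian envelope for the true densities. Over totally bounded families of true densities, all curves are estimated consistently at once if $\log(2J)=o(n)$, where $n$ is the smallest sample size. For equal sample sizes this condition cannot be weakened. Our main theorem bounds the largest error by the prior concentration rate of the best pooling of similar curves, plus $n^{-1/2}$, up to a factor $N^{o(1)}$ in the total sample size $N$. The curves need not be separated or form exact clusters. For balanced clusters of Hölder perturbations of a Gaussian density and suitable baseline measures, the rate is minimax up to such a factor. The bounds carry over to regression functions computed with truncated outcomes.

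*Key words and phrases.* Borrowing of strength; Functional clustering; Nested Dirichlet process; Oracle inequality; Posterior contraction.

## 1. INTRODUCTION

Many studies record the relationship between a predictor $x$ and an outcome $y$ under a large number of experimental conditions, with a moderate sample for each. Hierarchical models are used for such data in the hope that every curve will benefit from the curves that resemble it. Building on Müller et al. (1996), Rodríguez et al. (2009), henceforth RDG, model the $J$ joint densities of $(y,x)$ as Gaussian mixtures and link the mixing distributions through the nested Dirichlet process (nDP) of Rodríguez et al. (2008). Their Theorem 2 states weak consistency when $J$ is fixed and the true densities are compactly supported Gaussian mixtures. It gives no rate, and so cannot distinguish the hierarchical model from $J$ separate analyses.

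The related literature falls into three groups. The first concerns a single density. Adaptive rates for Gaussian location mixtures are due to Kruijer et al. (2010) and Shen et al. (2013), location-scale mixtures are treated by Canale and De Blasi (2017), and Bariletto and Walker (2026) remove prior tail conditions for consistency of location mixtures. The second concerns grouped data. For the hierarchical Dirichlet process, Nguyen (2016) shows that a group can gain from the others when the true base measure has finite support, and Catalano et al. (2022) obtain rates for a fixed number of groups. Duan and Wang (2023) bound the largest error over clustered parametric tasks using penalized estimators. The third concerns the partition of the groups. The argument in RDG asserts that the true partition is recovered because it has positive prior probability. This step is delicate, since every refinement of the true partition is also correctly specified; see Beraha et al. (2021).

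In this paper we bound the error of the *worst* curve, without recovering the partition. The general theory of Ghosal and van der Vaart (2007) controls a weighted average of squared errors, from which a bound for one curve follows only at the price of a factor $\sqrt J$ in a balanced design. Avoiding that price is the main difficulty.

We work with fixed hyperparameters, a baseline measure with full support, and true densities under a common Gaussian envelope. Theorem 1 shows that the other curves do little harm, however unequal the sample sizes. It upgrades the statement of RDG to Hellinger consistency, with rates, for as many as $e^{o(n)}$ curves. Theorem 2, our main result, shows that the other curves help. Up to a factor $N^{o(1)}$, the largest error is bounded by the prior concentration rate of the best pooling of the curves, plus $n^{-1/2}$. To our knowledge, no bound of this kind has been published for the nDP.

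The proof lets a posterior draw select its own set of badly estimated curves, and then resamples that set given the others. This yields a recursion between error levels, which we iterate in the manner of De Giorgi's level-set argument. The single-sample ingredients are variants of known arguments and are credited where they appear.

Section 2 describes the model and assumptions. Section 3 proves the theorems. Section 4 gives explicit rates and lower bounds, and Section 5 discusses what remains open.

## 2. THE HIERARCHICAL MODEL

**2.1. The nested Dirichlet process.** Write $z=(y,x)\in\mathbb R^d$. Let $\phi_\eta$ be the Gaussian density with parameter $\eta=(\theta,\Sigma)$, and put $g_H=\int\phi_\eta\,H(d\eta)$. The model is

$$z_{ij}\mid H_j\sim g_j=g_{H_j}\quad(i\le n_j,\ j\le J),\qquad \{H_1,\dots,H_J\}\sim \mathrm{nDP}(\alpha,\beta,H_0).$$

Equivalently, the curves are divided into *clusters* by a partition with prior probability proportional to $\prod_S\alpha(|S|-1)!$. Each cluster $S$ then receives an independent *atom* from $\Pi=\mathrm{DP}(\beta H_0)$, and this atom is $H_j$ for all $j\in S$. We call the partition together with its atoms a *configuration*.

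For a set $M$ of curves, let $\xi_M$ be the restriction of the configuration to the curves outside $M$. Given $\xi_M$, any specified way of assigning the curves of $M$ to old or new clusters has prior probability at least $(c/J)^{|M|}$, with $c$ depending only on $\alpha$. The new clusters receive independent atoms from $\Pi$.

**2.2. Assumptions and notation.** The observations are independent, and $z_{ij}$ has true density $g_j^0$. We assume throughout:

(A1) $\alpha$, $\beta$ and $H_0$ are fixed, and $H_0$ has full support.

(A2) $g_j^0(z)\le Be^{-b|z|^2}$ for all $j$ and $z$, where $B,b>0$.

Any normal-inverse-Wishart distribution satisfies (A1). Compactly supported Gaussian mixtures and bounded, compactly supported densities satisfy (A2). Positive constants $c,C$ depend only on $d,\alpha,\beta,H_0,B,b$ and may change between lines.

Let $h(g,g')=\|\sqrt g-\sqrt{g'}\|_2$. Thus $h^2\le\|g-g'\|_1\le2h$, and the affinity $\int\sqrt{gg'}$ equals $1-h^2/2$. Put

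$$n=\min_j n_j,\qquad n_S=\sum_{j\in S}n_j,\qquad e_j=h(g_j,g_j^0),$$

$$U_T(\epsilon)=\Big\{H:\max_{j\in T}h(g_H,g_j^0)\le\epsilon\Big\}.$$

We write $\mathbb P$ for the joint law of the data, generated from the true densities, and one configuration drawn from the posterior. Hence $\mathbb P(E)$ is the expected posterior probability of $E$.

## 3. POSTERIOR CONTRACTION

**3.1. Preliminary bounds.** For densities $f=(f_j)_{j\in M}$, define

$$\mathcal L_M(f)=\prod_{j\in M}\prod_{i\le n_j}\frac{f_j(z_{ij})}{g_j^0(z_{ij})}.$$

Part (i) below is the predictive argument of Walker (2004). Part (ii) is in the spirit of Wong and Shen (1995).

**Proposition 1.** *(i) Let $m$ be a finite measure with total mass $|m|$, carried by $\prod_{j\in M}\mathcal C_j$. Suppose every mixture of members of $\mathcal C_j$ has affinity at most $r_j$ with $g_j^0$. Then*

$$\mathbb E\Big(\int\mathcal L_M\,dm\Big)^{1/2}\le|m|^{1/2}\prod_{j\in M}r_j^{n_j}.$$

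*(ii) Let $Q$ be a probability measure on tuples of positive densities with $h(f_j,g_j^0)\le s$ and $g_j^0\le e^Lf_j$ for all $j\in M$, where $L\ge1$. Then*

$$\mathbb P\Big(\int\mathcal L_M\,dQ<e^{-u}\Big)\le\exp(11n_Ms^2-u/L).$$

*Proof.* (i) Reveal the observations one at a time. Revealing $z_{ij}$ multiplies the integral by $\bar f(z_{ij})/g_j^0(z_{ij})$, where $\bar f$ is a mixture over $\mathcal C_j$ determined by the earlier observations. The square root of this factor has conditional expectation at most $r_j$.

(ii) Put $a=1/L$ and $\psi(r)=r^{1+a}-1-(1+a)(r-1)$. For $r\le4$ we have $\psi(r)\le(r-1)^2\le9(\sqrt r-1)^2$. For $4\le r\le e^L$ we have $\psi(r)\le er\le4e(\sqrt r-1)^2$. Therefore

$$\int g_j^0(g_j^0/f_j)^a=1+\int f_j\,\psi(g_j^0/f_j)\le e^{11s^2}.$$

By Jensen's inequality, $\mathbb E(\int\mathcal L_M\,dQ)^{-a}\le e^{11n_Ms^2}$. Now apply Markov's inequality. □

The next result combines the square-root summability of Walker et al. (2007) with the stick-breaking sieve of Shen et al. (2013). It needs no tail condition on $H_0$. That Gaussian mixtures can be learned without bounds on their parameters is known from Ashtiani et al. (2020) and Lecestre (2023); here the envelope permits a direct argument.

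**Proposition 2.** *There are constants $c_0\le1/2$ and $C_0$ with the following property. Let $0<t\le1$ and $\ell=\log(e/t)$, and let $S$ be a set of curves with $n_St^2\ge C_0\ell^2$. Then $\{H:\min_{j\in S}h(g_H,g_j^0)>t\}$ can be partitioned into finitely many cells $F$ such that*

$$\sum_F\Pi(F)^{1/2}\prod_{j\in S}r_j(F)^{n_j}\le\exp(-c_0n_St^2/\ell).$$

*Here $r_j(F)$ is the supremum of the affinities between $g_j^0$ and mixtures of $\{g_H:H\in F\}$.*

*Proof.* Put $\tau=t^4/256$ and $\mu(dz)=Be^{-b|z|^2}dz$. Let $D$ be a centered ball of radius $R=C/\tau$ with $\mu(D^c)\le\tau/2$. Fix an integer $k\ge1$.

*Step 1: one component.* We construct a list of at most $(Ck/\tau)^C$ pairs $(u,E)$, where $u$ is zero or a Gaussian density and $\mu(E)\le\tau/(2k)$, such that every $\eta$ satisfies $\int_{D\setminus E}|\phi_\eta-u|\le\tau$ for some pair. Put $\omega=c\tau/k$.

If $\int_D\phi_\eta\le\tau$, use $(0,\emptyset)$. Assume from now on that $\int_D\phi_\eta>\tau$.

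Suppose $\Sigma$ has an eigenvalue below $\omega^2\tau$, with unit eigenvector $v$. By Chebyshev's inequality, $\phi_\eta$ has mass at most $\tau$ outside the slab $\{|v'(z-\theta)|\le\omega\}$. This slab therefore meets $D$, so $|v'\theta|\le R+\omega$. Round $v$ to a unit vector $\hat v$ within $\omega/R$, and round $v'\theta$ to a number $\hat a$ within $\omega$. Use $u=0$ and $E=\{|\hat v'z-\hat a|\le3\omega\}$. The set $E$ contains the part of the slab in $D$, and $\mu(E)\le C\omega\le\tau/(2k)$ for small $c$.

Otherwise all eigenvalues are at least $\omega^2\tau$. Since $\int_D\phi_\eta>\tau$, we have $\det\Sigma\le(CR^d/\tau)^2$ and $|\theta|\le R+(\operatorname{tr}\Sigma/\tau)^{1/2}$. Thus $|\theta|$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are at most $(Ck/\tau)^C$. On this range, $\eta\mapsto\phi_\eta\in L^1$ has a Lipschitz constant of the same form. Take $u$ from a grid and $E=\emptyset$.

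*Step 2: the cells.* Put into one exceptional cell $F_*$ those $H$ whose $k$ largest point masses total less than $1-\tau$. Under $\Pi$, minus the logarithm of the stick remaining after $k$ breaks is gamma with shape $k$ and rate $\beta$. Since $\log(1/\tau)\le6\ell$,

$$\Pi(F_*)\le(6e\beta\ell/k)^k.$$

For every other $H$, record the pairs $(u_l,E_l)$ of its $k$ largest components, and their weights $\hat w_l$ rounded down to multiples of $\tau/k$. These records define at most $\exp\{C_1k(\ell+\log k)\}$ cells.

Within such a cell, put $E=D^c\cup\bigcup_lE_l$. Then $\mu(E)\le\tau$, and every member satisfies $\int_{E^c}|g_H-\sum_l\hat w_lu_l|\le3\tau$. If $\bar f$ is a mixture over the cell and $H$ is any member, the Cauchy–Schwarz inequality gives

$$\int\sqrt{g_j^0\bar f}\le\int\sqrt{g_j^0g_H}+\sqrt{6\tau}+\sqrt\tau\le1-t^2/4\qquad(j\in S).$$

*Step 3: the choice of $k$.* Take the largest $k$ with $C_1k(\ell+\log k)\le n_St^2/8$. The ordinary cells then contribute at most $e^{-n_St^2/8}$ to the sum. For large $C_0$, we have $x=\log\{k/(6e\beta\ell)\}\ge1$. By maximality of $k$,

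$$n_St^2\le Ck(\ell+\log k)\le Ck(x+\ell)\le Ck\ell x.$$

The exceptional cell therefore contributes at most $e^{-kx/2}\le e^{-cn_St^2/\ell}$. Add the two bounds and enlarge $C_0$. □

To apply Proposition 1(ii), we need bounded likelihood ratios. Let

$$A=\{(\theta,\Sigma):|\theta|\le1,\ I/b\le\Sigma\le2I/b\}.$$

Then $H_0(A)>0$, and $\phi_\eta(z)\ge ce^{-b|z|^2}$ for $\eta\in A$. Hence

$$g_j^0/g_H\le C/H(A).\tag{1}$$

Define $U_T^+(\epsilon)=\{H\in U_T(3\epsilon):H(A)\ge\epsilon^2\}$.

**Proposition 3.** *(i) If $\epsilon\le1/2$, then $\Pi\{U_T^+(\epsilon)\}\ge c\epsilon^2\,\Pi\{U_T(\epsilon)\}$.*

*(ii) There is $C_2\ge1$ such that, for $N\ge\sum_jn_j$,*

$$\mathbb P\{\min_jH_j(A)<N^{-C_2}\}\le CN^{-2}.$$

*Proof.* (i) Let $H\sim\Pi$, $\eta\sim H_0$ and $W\sim\mathrm{Beta}(1,\beta)$ be independent. Then $H'=W\delta_\eta+(1-W)H$ has law $\Pi$ (Sethuraman, 1994). If $H\in U_T(\epsilon)$, $\eta\in A$ and $\epsilon^2\le W\le2\epsilon^2$, then $h(g_H,g_{H'})\le2\epsilon$, so $H'\in U_T^+(\epsilon)$.

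(ii) Put $a=\beta H_0(A)$. Condition on the data, the partition and the latent Gaussian parameters of all observations. By conjugacy, $H_j(A)$ is stochastically larger than a $\mathrm{Beta}(a,\beta+N)$ variable. It is therefore below $x$ with probability at most $C(Nx)^a$. Take $x=N^{-1-3/a}$ and sum over $j$. □

**3.2. Resampling the badly estimated curves.** Fix a level $t$, and call curve $j$ an *anchor* if $e_j\le t$. Let $M_t$ consist of all curves with $e_j>3t$, together with all curves whose cluster contains no anchor. Then

$$\{j:e_j>3t\}\subset M_t\subset\{j:e_j>t\}.\tag{2}$$

The point of this definition is that removing $M_t$ leaves an anchor in every surviving cluster. Each surviving atom is then close to one of only $J$ fixed densities, however complicated that atom may be.

**Proposition 4.** *Let $0<t\le1$, $\ell=\log(e/t)$ and $\gamma=c_0t^2/\ell$. Suppose $s>0$ and $L\ge1$ satisfy*

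$$nt^2\ge C_0\ell^2,\qquad44Ls^2\le\gamma,\qquad8L\log(2J)\le n\gamma.\tag{3}$$

*For each nonempty $M$, let $G_M$ be a measurable set of values of $\xi_M$. Suppose that, given any $\xi_M\in G_M$, the event*

$$\mathcal R_M=\{e_j\le s\text{ and }g_j^0\le e^Lg_j\text{ for all }j\in M\}$$

*has prior probability at least $e^{-\gamma n_M/2}$. Then*

$$\mathbb P(M_t\ne\emptyset,\ \xi_{M_t}\in G_{M_t})\le2e^{-n\gamma/(8L)}.$$

*Proof.* Fix $M$ and condition on the data outside $M$. Let $\nu$ be the posterior of $\xi=\xi_M$ given those data, conditioned on $G_M$. If $G_M$ has probability zero, this $M$ contributes nothing. Let $\pi(\cdot\mid\xi)$ be the conditional prior of the full configuration, and put

$$I=\iint1\{M_t=M\}\,\mathcal L_M\,d\pi(\cdot\mid\xi)\,d\nu,\qquad I'=\iint\mathcal L_M\,d\pi(\cdot\mid\xi)\,d\nu.$$

The posterior probability of $\{M_t=M,\ \xi\in G_M\}$ is at most $\min(1,I/I')$. Neither $\nu$ nor $\pi$ depends on the data in $M$.

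*The numerator.* On $\{M_t=M\}$, label each $j\in M$ by the smallest anchor in its cluster or, if there is none, by the smallest member of its cluster. There are at most $J^{|M|}$ labelings. Anchors lie outside $M$, so a labeling determines which curves are of each kind, and it determines the unanchored clusters $S\subset M$.

If $j$ is labeled by an anchor $j'$, then $e_j>3t$ and $g_j=g_{j'}$. Hence $h(g_j^0,g_{j'}^0)>2t$, and $g_j$ lies in the ball of radius $t$ around $g_{j'}^0$. This ball is closed under mixing, and its members have affinity at most $1-t^2/2\le e^{-\gamma}$ with $g_j^0$.

The atom of an unanchored cluster $S$ lies in one of the cells given by Proposition 2. A labeling together with a choice of cells $(F_S)$ has probability at most $\prod_S\Pi(F_S)$ under $\pi(\cdot\mid\xi)$. Apply Proposition 1(i) to each such choice, and sum using subadditivity of the square root. The sum over cells factorizes, and we obtain

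$$\mathbb E\,I^{1/2}\le J^{|M|}e^{-\gamma n_M}.$$

*The denominator.* Put $Q=\int\pi(\cdot\mid\xi,\mathcal R_M)\,d\nu$. Then $I'\ge e^{-\gamma n_M/2}\int\mathcal L_M\,dQ$. By Proposition 1(ii) and (3),

$$\mathbb P(I'<e^{-\gamma n_M})\le e^{-\gamma n_M/(4L)}.$$

Since $\min(1,I/I')\le(I/I')^{1/2}$, the two bounds give

$$\mathbb P(M_t=M,\ \xi_M\in G_M)\le J^{|M|}e^{-\gamma n_M/2}+e^{-\gamma n_M/(4L)}\le2e^{-\gamma n_M/(4L)}.$$

Put $x=e^{-n\gamma/(4L)}$. By (3), $2Jx\le e^{-n\gamma/(8L)}\le1$. The sum over nonempty $M$ is at most $2\{(1+x)^J-1\}\le4Jx$, which proves the claim. □

**3.3. Contraction of the densities.** Giving each badly estimated curve a cluster of its own yields the first theorem.

**Theorem 1.** *Assume (A1) and (A2). Let $0<\epsilon\le1/2$ satisfy $n\epsilon^2\ge\log(2J)$ and $\Pi\{U_{\{j\}}(\epsilon)\}\ge e^{-n_j\epsilon^2}$ for every $j$. Then*

$$\mathbb P\Big\{\max_{j\le J}e_j>C\epsilon\log(1/\epsilon)\Big\}\le2e^{-n\epsilon^2}.$$

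*Proof.* Put $\ell_\epsilon=\log(e/\epsilon)$ and $t=C_3\epsilon\ell_\epsilon$, with $C_3\ge1$. We may assume $t\le1$, since $h\le\sqrt2$. Then $\gamma\ge c_0C_3^2\epsilon^2\ell_\epsilon$. Take $s=3\epsilon$ and $L=C\ell_\epsilon$, and let $G_M$ contain all values of $\xi_M$.

By (1), $\mathcal R_M$ occurs if each $j\in M$ opens its own cluster with an atom in $U_{\{j\}}^+(\epsilon)$. By Proposition 3(i), this has probability at least

$$\prod_{j\in M}cJ^{-1}\epsilon^2e^{-n_j\epsilon^2}\ge\exp(-Cn_M\epsilon^2\ell_\epsilon).$$

For large $C_3$, all hypotheses of Proposition 4 hold and $\gamma\ge8L\epsilon^2$. The result follows from (2). □

**Corollary 1.** *Assume (A1), and let $\mathcal G$ be a family of densities that satisfies (A2) and is totally bounded in $L^1$. Consider designs indexed by their smallest sample size $n$, with $\log(2J)=o(n)$. For every $t>0$ there is $c_t>0$ such that, for large $n$ and all $g_1^0,\dots,g_J^0\in\mathcal G$,*

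$$\mathbb P(\max_je_j>t)\le2e^{-c_tn}.$$

*Proof.* Finite Gaussian mixtures are dense in $L^1$. By (6) in the Appendix and total boundedness, $\inf_{g\in\mathcal G}\Pi\{h(g_H,g)\le\epsilon\}>0$ for every $\epsilon>0$. Apply Theorem 1 with a small fixed $\epsilon$. □

The bound is summable in $n$, so the posterior probability also tends to zero almost surely. Taking $\mathcal G$ finite and $J$ fixed recovers Theorem 2 of RDG under (A1), in a stronger topology.

We now allow a badly estimated curve to join a similar curve that is estimated well. The theorem compares the posterior with an arbitrary partition $\mathcal T$ of the curves. We call its members *classes*, to distinguish them from the clusters of the model. The prior does not depend on $\mathcal T$.

**Theorem 2.** *Assume (A1) and (A2). Let $N\ge\max(3,\sum_jn_j)$, and let $0<\epsilon\le1/2$ satisfy $n\epsilon^2\ge\log N$. Suppose there are a partition $\mathcal T$ and weights $1\le m_T\le n_T$ such that*

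$$\Pi\{U_T(\epsilon)\}\ge e^{-m_T\epsilon^2}\qquad\text{for all }T\in\mathcal T.\tag{4}$$

*Put $K=\sum_Tm_T/\min_Tm_T$. There is a constant $C_4$ such that, with $\Lambda=C_4\log N$,*

$$\mathbb P\Big\{\max_{j\le J}e_j>\epsilon\,\Lambda^3\exp\sqrt{\log K\,\log\Lambda}\Big\}\le CN^{-2}.$$

*Proof.* Call a class *lost at level $s$* if $e_j>s$ for all its members. Let $V(s)$ be the total weight of the classes lost at level $s$. Let $\Omega$ be the event that $H_j(A)\ge N^{-C_2}$ for all $j$.

*Step 1: a recursion.* Fix $v\ge0$ and $s\ge\epsilon$ with $t=\Lambda s/3\le1$. We claim that, outside an event of probability $2N^{-3}$,

$$\Omega\text{ holds and }V(s)\le v\quad\Longrightarrow\quad V(\Lambda s)\le\sum_{j:\,e_j>\Lambda s}n_j\le v\epsilon^2/s^2.\tag{5}$$

We apply Proposition 4 with $3s$ in place of $s$. Choose $L=C\log N$ so that, by (1), $H(A)\ge N^{-C_2}$ implies $g_j^0\le e^Lg_H$.

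Take $C_4\ge3$. Since $t\ge\epsilon\ge N^{-1/2}$, we have $\ell\le2\log N$ and $\gamma\ge cC_4^2s^2\log N$. Also $ns^2\ge\log N$. For large $C_4$, it follows that (3) holds and that $n\gamma/(8L)\ge3\log N$.

If $n_M\le v\epsilon^2/s^2$, set $G_M=\emptyset$. Otherwise, let $G_M$ consist of the $\xi_M$ with two properties:

- every atom of $\xi_M$ gives mass at least $N^{-C_2}$ to $A$;
- the classes containing no curve $j'\notin M$ with $e_{j'}\le s$ have total weight at most $v$.

Given such a $\xi_M$, treat each class $T$ that meets $M$ as follows. If $T$ contains a curve $j'\notin M$ with $e_{j'}\le s$, put $T\cap M$ in the cluster of $j'$. By (4), the true densities in $T$ are within $2\epsilon$ of each other, so the resulting errors are at most $s+2\epsilon\le3s$. If $T$ contains no such curve, make $T\cap M$ a new cluster with an atom in $U_T^+(\epsilon)$.

Every atom used gives mass at least $N^{-C_2}$ to $A$, so this construction lies in $\mathcal R_M$. Its prior probability is at least

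$$(c\epsilon^2/J)^{|M|}e^{-v\epsilon^2}\ge\exp(-Cn_M\epsilon^2-n_Ms^2)\ge e^{-\gamma n_M/2}.$$

Here we used $|M|\log N\le n_M\epsilon^2$ and $v\epsilon^2<n_Ms^2$. Proposition 4 therefore applies.

By (2), every curve in $M_t$ has error greater than $t\ge s$. For $M=M_t$, the classes in the second property are thus exactly those lost at level $s$. Consequently, if $\Omega$ holds, $V(s)\le v$ and $n_{M_t}>v\epsilon^2/s^2$, then $M_t\ne\emptyset$ and $\xi_{M_t}\in G_{M_t}$. This has probability at most $2N^{-3}$. Finally, $M_t$ contains every curve with $e_j>\Lambda s$, and $m_T\le n_T$. This proves (5).

*Step 2: iteration.* Put

$$x=\sqrt{\log K/\log\Lambda},\qquad s_i=\Lambda^i\epsilon,\qquad v_i=\Lambda^{-i(i-1)}\sum_Tm_T.$$

The radius in the theorem is $\epsilon\Lambda^{3+x}$. We may assume it is below $\sqrt2$, and then $t\le1$ at every step below.

Clearly $V(s_0)\le v_0$, and $v_{i+1}=v_i\epsilon^2/s_i^2$. Repeated use of (5) gives $V(s_i)\le v_i$ up to $i^*=2+\lfloor x\rfloor$. Since $i^*(i^*-1)>x^2$, we have $v_{i^*}<\min_Tm_T$, and hence $V(s_{i^*})=0$. One further use of (5), with $v=0$, gives

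$$\max_je_j\le s_{i^*+1}\le\epsilon\Lambda^{3+x}.$$

As $K\le N$, there are at most $CN$ steps. Add their exceptional probabilities to the bound on $\mathbb P(\Omega^c)$ from Proposition 3(ii). □

**Remark 1.** With $m_T=n_T$, condition (4) is the Hellinger version of the prior mass condition of Ghosal et al. (2000), at the *pooled* sample size of each class. With equal weights, $K$ is the number of classes. The factor multiplying $\epsilon$ is always $N^{o(1)}$, and it is polylogarithmic in $N$ whenever $K$ is.

**Remark 2.** Both theorems remain true for random $(\alpha,\beta,H_0)$, provided that $\alpha$ and $\beta$ stay in a compact subset of $(0,\infty)$, $H_0(A)$ is bounded below, and the prior mass hypotheses hold for every value. To see this, include the hyperparameters in $\xi_M$. Proposition 2 holds with $\Pi(F)$ replaced by its supremum over the hyperparameters, because its proof uses only an upper bound on $\beta$. All other constants are uniform.

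When the classes are separated, each attains its own rate.

**Corollary 2.** *Assume (A1) and (A2), and take $N$ as in Theorem 2. For each $T\in\mathcal T$, let $\epsilon_T\le1/2$ satisfy $\epsilon_T^2\min_{j\in T}n_j\ge\log N$ and $\Pi\{U_T(\epsilon_T)\}\ge e^{-n_T\epsilon_T^2}$. Let $r$ be the radius in Theorem 2 for $\epsilon=\max_T\epsilon_T$ and $m_T=n_T$. Suppose true densities in different classes are more than $2r$ apart. Then, with probability at least $1-C/N$, no cluster meets two classes and $e_j\le\Lambda^3\epsilon_T$ for all $T$ and all $j\in T$.*

*Proof.* If $\max_je_j\le r$, no cluster meets two classes. The partition prior is a product over clusters. Conditionally on no cluster meeting two classes, the posterior is therefore the product of the nDP posteriors of the separate classes. Apply Theorem 2 to each class, with $K=1$ and the same $N$, and sum the error probabilities. □

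**3.4. Contraction of the regression functions.** Let $f_j^0(x)$ be the true conditional mean of $y$ for curve $j$. Write $[y]_R$ for the projection of $y$ onto the centered ball of radius $R$. For a positive density $g$, put $f_g^R(x)=\int[y]_R\,g(y\mid x)\,dy$.

**Proposition 5.** *Under (A2), in $L^2(g_j^0(x)\,dx)$,*

$$\|f_g^R-f_j^0\|\le4R\,h(g,g_j^0)+Ce^{-bR^2/4}.$$

*The last term is absent if $|y|\le R$ almost surely under $g_j^0$.*

*Proof.* Put $\tilde g(y,x)=g(y\mid x)g_j^0(x)$. The distance $h(\tilde g,g)$ equals the Hellinger distance between the marginals $g_j^0(x)$ and $g(x)$. Hence $h(\tilde g,g_j^0)\le2h(g,g_j^0)$.

At each $x$, the two conditional means of $[y]_R$ differ by at most $2R\,h\{g(\cdot\mid x),g_j^0(\cdot\mid x)\}$. This has $L^2$ norm $2R\,h(\tilde g,g_j^0)$. By Jensen's inequality, the squared truncation error is at most $\int_{|y|>R}|y|^2g_j^0\le Ce^{-bR^2/2}$. □

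For bounded outcomes, every bound above therefore holds for all regression functions simultaneously, up to a constant. For unbounded outcomes, a radius $r\le1/2$ becomes $Cr\sqrt{\log(1/r)}$ for a suitable $R$. The posterior predictive densities $\bar g_j$ are covered too, since convexity gives

$$\mathbb E\max_jh^2(\bar g_j,g_j^0)\le r^2+2\,\mathbb P(\max_je_j>r).$$

## 4. AN ILLUSTRATION: CLUSTERED AND SPATIALLY VARYING CURVES

Let $\phi$ be the standard Gaussian density. For $\lambda>0$ and $B>1$, let $\mathcal H^\lambda$ be the set of densities $\phi v$ such that $v\ge1/B$ and $v$ has Hölder norm of order $\lambda$ at most $B$ on $\mathbb R^d$. Call $H_0$ *polynomially thick* if, for every $0<\delta\le1$, it has a density of at least $c\delta^C$ on

$$\{|\theta|\le1/\delta,\ \delta I\le\Sigma\le I/\delta\}.$$

An example is the normal-inverse-Wishart baseline of RDG with its hyperparameters drawn afresh for each Gaussian component; see the Appendix. In this section, constants may also depend on the family of true densities.

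**Corollary 3.** *Assume (A1) and $n\ge3$.*

*(i) Suppose $H_0$ has a continuous positive density, and all true densities are Gaussian mixtures over one compact parameter set. Put $d'=d(d+3)/2$. With probability at least $1-2/n$,*

$$\max_je_j\le C\log n\,\sqrt{\{(\log n)^{d'+1}+\log(2J)\}/n}.$$

*In the next two parts, $H_0$ is polynomially thick, $n_j=n$, $N=Jn$ and $g_j^0\in\mathcal H^\lambda$. Put $\Psi_K=(\log N)^C\exp\sqrt{\log K\log\Lambda}$. Each bound holds with probability at least $1-CN^{-2}$.*

*(ii) Suppose the true densities are constant on at most $K\le J$ classes, each containing at least $J/(2K)$ curves. Then*

$$\max_je_j\le C\Psi_K\big\{(N/K)^{-\lambda/(2\lambda+d)}+n^{-1/2}\big\}.$$

*(iii) Suppose the curves are located at the points $u_j$ of a regular square grid in $[0,1]^2$, and $h(g_j^0,g_{j'}^0)\le B|u_j-u_{j'}|^a$ for some $0<a\le1$. Then*

$$\max_je_j\le C\Psi_J\big\{N^{-1/(2+d/\lambda+2/a)}+n^{-1/2}\big\}.$$

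*Proof.* We use Proposition 7 in the Appendix. In each part the claim is trivial if the chosen $\epsilon$ exceeds $1/2$.

For (i), apply Theorem 1 with $\epsilon^2=C\{(\log n)^{d'+1}+\log(2J)\}/n$.

For (ii), apply Theorem 2 with equal weights $N/(2K)$. Take $\epsilon$ to be the expression in braces multiplied by $C(\log N)^C$.

For (iii), choose $\epsilon$ in the same way. Divide the grid into boxes with sides comparable to $c\epsilon^{1/a}$, using single points if this is below the grid spacing. True densities in a box are within $\epsilon/2$ of each other, and every box holds at least $cN\epsilon^{2/a}$ observations. With equal weights, (4) follows from $N\epsilon^{2+2/a}\ge C\epsilon^{-d/\lambda}(\log N)^C$. □

For a normal-inverse-Wishart $H_0$ with fixed parameters, the same proof gives (ii) and (iii) with $d+2$ in place of $d$.

Separate analyses have minimax rate $n^{-\lambda/(2\lambda+d)}$. Part (ii) improves on this polynomially when $J/K$ grows as a power of $n$, and part (iii) does so when $J$ is a large enough power of $n$. In (iii), no two true densities need coincide, and the model is never given the locations.

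The following bound shows that the restrictions involving $n$ are intrinsic.

**Proposition 6.** *Let $n_j=n$ and $J\ge4$. Let $g_+$ and $g_-$ be densities at Hellinger distance $0<\Delta\le1$, with $4n\Delta^2\le\log J$. For any estimator, possibly randomized, one can assign $g_+$ or $g_-$ to each curve, using each at least $J/4$ times, so that*

$$\Pr\{\max_jh(\hat g_j,g_j^0)<\Delta/2\}\le e^{-\sqrt J/20}.$$

*Proof.* Assign each density to $\lceil J/4\rceil$ fixed curves. Label the remaining curves, at least $J/5$ in number, by independent fair coins. The Bayes error for one label is at least

$$\tfrac14(1-\Delta^2/2)^{2n}\ge\tfrac14J^{-1/2}.$$

The labels are independent given the data, so no rule recovers all of them with probability above $(1-J^{-1/2}/4)^{J/5}$. An estimator with all errors below $\Delta/2$ recovers all of them. □

If $\log J\ge cn$, two fixed and sufficiently close Gaussian densities therefore prevent uniform consistency of any estimator. So the condition $\log(2J)=o(n)$ in Corollary 1 is sharp for equal sample sizes.

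Now consider Corollary 3(ii) with $K\ge2$ and $J\ge4$. Taking $g_\pm=\phi\cdot(1\pm\delta\sin z_1)$, with $\delta$ a small multiple of $n^{-1/2}$, shows that the term $n^{-1/2}$ is necessary. For the other term, reveal everything except the common density of one class of $\lceil J/(2K)\rceil$ curves. At most $N/K$ observations bear on that density. The classical perturbation by small bumps on the unit cube (Tsybakov, 2009, Chapter 2) then gives the lower bound $c(N/K)^{-\lambda/(2\lambda+d)}$. Thus (ii) is minimax up to the factor $\Psi_K$.

## 5. DISCUSSION

Accurate estimation of every curve under the nDP does not require the posterior to find a true partition, or even that one exist. It is enough that a badly estimated set of curves can either join well estimated neighbors or pay jointly for a new atom.

The results have several limits. We do not know whether the factor $\exp\sqrt{\log K\log\Lambda}$ is necessary. Without separation, Theorem 2 gives one radius for all curves, determined by the hardest class and the smallest sample. Corollary 2 excludes false merges but says nothing about splitting a class. Our regression bounds are in $L^2$ and use truncated outcomes. Finally, Remark 2 does not cover the shared hyperpriors with unbounded support used in the data analysis of RDG.

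## APPENDIX. PRIOR MASS BOUNDS

Let $g^*=\sum_{l\le k}w_l\phi_{\eta_l}$ be a finite mixture and let $0<\tau\le1/2$. Then

$$\Pi\{\|g_H-g^*\|_1\le3\tau\}\ge(c\tau/k)^{Ck}\prod_{l\le k}H_0\{\eta:\|\phi_\eta-\phi_{\eta_l}\|_1\le\tau\}.\tag{6}$$

To prove this, write $w_l=v_l\prod_{i<l}(1-v_i)$ with $v_k=1$. Require the first $k$ stick-breaking fractions of $H$ to be within $\tau/k$ of the $v_l$. Each requirement has probability at least $c(\tau/k)^{\max(1,\beta)}$. The weights form the law of the first success in independent trials, so coupling shows that the two weight sequences are within $2\tau$ in $\ell^1$. Requiring also that the first $k$ components be within $\tau$ of the $\phi_{\eta_l}$ gives (6).

The next proof uses the moment matching of Ghosal and van der Vaart (2001) and the corrected convolution of Kruijer et al. (2010). The exponent $d+2$ agrees with the bound of Canale and De Blasi (2017).

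**Proposition 7.** *For $0<\epsilon\le1/2$, put $\mathcal I(\epsilon)=-\log\Pi\{h(g_H,g)\le\epsilon\}$.*

*(i) If $H_0$ has a continuous positive density, then $\mathcal I(\epsilon)\le C\{\log(1/\epsilon)\}^{d'+1}$, uniformly over Gaussian mixtures $g$ on a fixed compact parameter set.*

*(ii) If $H_0$ is polynomially thick, then $\mathcal I(\epsilon)\le C\epsilon^{-d/\lambda}\{\log(1/\epsilon)\}^C$, uniformly over $g\in\mathcal H^\lambda$. For a normal-inverse-Wishart $H_0$, the same holds with $d+2$ in place of $d$.*

*Proof.* By monotonicity it suffices to treat small $\epsilon$.

(i) The map $\eta\mapsto\phi_\eta\in L^1$ is real analytic in its $d'$ arguments. Cover the compact set by finitely many cubes on which the Taylor polynomial of degree $m$ has error at most $C2^{-m}$. On each cube, Carathéodory's theorem replaces the mixing measure by one with at most $(m+1)^{d'}$ support points and the same moments up to degree $m$. Taking $m=\lceil C\log(1/\epsilon)\rceil$ gives a mixture with $k\le C\{\log(1/\epsilon)\}^{d'}$ components and $L^1$ error at most $\epsilon^2/4$. Apply (6) with $\tau=\epsilon^2/4$.

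(ii) Write $g=\phi v$, and let $G_\sigma$ denote convolution with $\mathrm N(0,\sigma^2I)$. Put $m=\lceil\lambda\rceil$ and $w=\sum_{i=0}^m(I-G_\sigma)^iv$. Then

$$v-G_\sigma w=(I-G_\sigma)^{m+1}v.$$

The operator on the right is convolution with a rescaled signed measure whose moments of orders $0,\dots,2m+1$ vanish. Taylor's theorem gives $\|v-G_\sigma w\|_\infty\le C\sigma^\lambda$. Also $\|w-v\|_\infty\le C\sigma^{\min(\lambda,1)}$, so $1/(2B)\le w\le2B$ for small $\sigma$.

After normalization, $\phi\,G_\sigma w$ is therefore within Hellinger distance $C\sigma^\lambda$ of $g$. Completing the square shows that it is a Gaussian location mixture with covariance $\sigma^2I/(1+\sigma^2)$ and a sub-Gaussian mixing density.

Restrict the mixing density to a cube of side $C\sqrt{\log(1/\sigma)}$, and divide this into cubes of side $c\sigma$. On each, match location moments up to degree $C\log(1/\sigma)$ as in (i); the Taylor error is uniform by translation and scaling. This gives

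$$k\le C\sigma^{-d}\{\log(1/\sigma)\}^{3d/2}$$

components, with additional $L^1$ error at most $C\sigma^{2\lambda}$.

Apply (6) with $\tau=\sigma^{2\lambda}$ and $\sigma=c\epsilon^{1/\lambda}$. Each $H_0$ factor is at least $\sigma^C$ in the polynomially thick case, and at least $\exp\{-C\sigma^{-2}\log(1/\sigma)\}$ in the normal-inverse-Wishart case. □

It remains to verify the example in Section 4. Let $H_0$ be the average of $\mathrm{NIW}(\theta_0,\kappa_0,\nu_0,\Sigma_0)$ over independent normal, gamma and Wishart laws for $\theta_0$, $\kappa_0$ and $\Sigma_0$. The event

$$|\theta_0|\le1,\qquad\delta^3\le\kappa_0\le2\delta^3,\qquad\delta I\le\Sigma_0\le2\delta I$$

has probability at least $c\delta^C$. On this event, the exponent of the normal-inverse-Wishart density is bounded over $\{|\theta|\le1/\delta,\ \delta I\le\Sigma\le I/\delta\}$, and its other factors are at least $c\delta^C$. Hence $H_0$ is polynomially thick.
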